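# Running Cost and Update Period in Perturbation Analysis Based Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PARMSR (perturbation analysis Robbins-Monro single run) algorithm with averaging has the same central limit theorem whether it is updated after each regenerative cycle or after every $L$ steps. We ask whether the system being tuned also pays the same cost. For uniformly stable regenerative chains, under moment and smoothness conditions and with a nondegenerate interior optimum, the expected excess cost is the sum of the gains times an explicit constant, up to smaller terms. The constant is $\kappa_R$ for regenerative updates and $\kappa_L$ for period $L$.

For the GI/G/1 queue with linear waiting cost and input derivatives of constant sign, $\kappa_L$ increases strictly to $\kappa_R$. If the parameter acts on the service times, and has a larger effect on longer services, then $\kappa_R<3\kappa_1$. For slowly decreasing gains, the factor 3 is best possible, and $\kappa_1/\kappa_R\to3/5$ in heavy traffic. The inequality rests on a random walk formula for the asymptotic variance of the perturbation analysis estimator.

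**Key words.** perturbation analysis, stochastic approximation, regret, update period, GI/G/1 queue, Wiener-Hopf factorization.

## 1 Introduction

Let a system with parameter $\theta\in\mathbb R^l$ incur a cost $c_i$ at step $i$, and let $\theta^0$ minimize its steady-state mean cost $J(\theta)$. The PARMSR algorithm (see [14]) searches for $\theta^0$ during a single run. It adds up infinitesimal perturbation analysis (IPA) estimates of $\nabla J$ and from time to time makes a Robbins-Monro step. Two schedules are classical (see [6], [9]):

- (R) the parameter changes at the end of each regenerative cycle;
- (F) the parameter changes after every $L$ steps.

Tang, L'Ecuyer, and Chen [16] showed that, for a given observation budget, the averaged iterates have the same normal limit in case (R) and in case (F), whatever $L$ is. As estimators of $\theta^0$, the schedules are equivalent. When the algorithm runs on a real system, however, its owner also pays the *running cost*, or regret,
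$$R_n=\sum_{i=1}^n\big(\mathsf E[c_i]-J(\theta^0)\big).\tag{1.1}$$
Are the schedules equivalent in this respect too? If not, which is cheaper, and by how much?

Existing results for queues are upper bounds, which cannot decide this. Chen, Liu, and Hong [5] obtain $R_n=O(\log^2n)$ with growing batches. Li, Liang, Chen, and Zhang [12] obtain $O(\log n)$ for $L=1$, and find in simulations that $L=1$ outperforms growing batches. Che, Dong, and Tong [4] give convergence rates for fixed batches, and remark that the effect of the batch size is not clear a priori.

With gains $a_n$ proportional to $n^{-\nu}$, $0<\nu\le1$, and under the conditions of Section 2, we show that $R_n/\sum_{i<n}a_i$ tends to a constant $\kappa_R$ in case (R) and to a constant $\kappa_L$ in case (F). For general systems, $\kappa_1/\kappa_R$ can be negative, and it can be arbitrarily large. Our main result is that the GI/G/1 queue with linear waiting cost is much more rigid:
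$$\tfrac13\,\kappa_R<\kappa_1<\kappa_2<\cdots,\qquad \kappa_L\to\kappa_R.\tag{1.2}$$
The ordering needs a sign condition on the input derivatives. The first inequality needs, in addition, a monotonicity condition that holds for scale and location parameters of the service time. Both hold for every load and every pair of input distributions satisfying the regularity conditions of Section 3. For $\nu<1$, the constant $1/3$ cannot be improved, and in heavy traffic updating after every customer saves 40% of the running cost of case (R).

The reason for the saving is that, in case (F), the algorithm speeds up the server during a long busy period, while the speed is still useful. The harder part is to show that this feedback never removes more than two thirds of the cost.

The analysis in Section 2 uses the Poisson equation method of [3] and [12], and the splitting of the regret into suboptimality and nonstationarity from [5]. The constant $\kappa_R$ is the analogue of the misadjustment of adaptive filters [17]. Correlation between iterate and noise is known to bias the iterates [1], [10], and to let an adaptive filter outperform the best fixed one [13]. We know of no earlier version of (1.2), or of the variance formula (4.2) on which it rests.

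Section 2 treats general regenerative chains. Section 3 proves the ordering for the queue, and Section 4 the factor three. Section 5 discusses the best gain and state-dependent schedules.

## 2 Running Cost of the PARMSR Algorithm for Cases (R) and (F)

### 2.1 Model and Problem Formulation

Let $\Theta\subset\mathbb R^l$ be compact and convex. Let $P_\theta$, $\theta\in\Theta$, be transition kernels on a metric space with a distinguished regeneration state $o$, and write $|z|$ for the distance from $z$ to $o$. A *controlled path* is an adapted process $(Z_n,\theta_n)$ such that $Z_0=o$, $\theta_n\in\Theta$, and $Z_{n+1}$ has conditional law $P_{\theta_n}(Z_n,\cdot)$ given the past.

Step $n$ costs $c_n=c(\theta_{n-1},Z_n)$ and supplies the gradient estimate $g_n=g(\theta_{n-1},Z_n)$. We suppose that $P_\theta$ has a unique stationary law $\pi_\theta$, and that
$$J(\theta)=\int c(\theta,\cdot)\,d\pi_\theta,\qquad f(\theta)=\nabla J(\theta)=\int g(\theta,\cdot)\,d\pi_\theta .$$

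An *update rule* is a sequence of stopping times $0=N_0<N_1<\cdots$, called epochs. The parameter is constant between epochs, and
$$\theta_{N_{k+1}}=\Pi\Big(\theta_{N_k}-a_{N_k}\sum_{i=N_k+1}^{N_{k+1}}g_i\Big),\tag{2.1}$$
where $\Pi$ is the nearest-point projection on $\Theta$. In case (R) the epochs are the visits to $o$. In case (F), $N_k=kL$. The gain is indexed by the number of observations, so that all rules weight the data alike. Averaging the iterates does not affect the system, and so plays no role in (1.1).

We write $Y_n=O_*(r_n)$ if $\sup_n\mathsf E|Y_n/r_n|^p<\infty$ for every $p$. Let $\ell(n)$ be the last epoch not exceeding $n$. A rule is *admissible* if $n-\ell(n)=O_*(1)$. The following conditions are used.

**(A1).** Along every controlled path, $|Z_n|$ and the time since the last visit to $o$ are $O_*(1)$.

**(A2).** There are functions $V_\theta$ and $G_\theta$, vanishing at $o$, such that
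$$V_\theta=P_\theta\big(c(\theta,\cdot)+V_\theta\big)-J(\theta),\qquad G_\theta=P_\theta\big(g(\theta,\cdot)+G_\theta\big)-f(\theta),\tag{2.2}$$
and $B_\theta=\nabla_\theta V_\theta$ exists. The functions $c,g,V,G,B$ are bounded by a polynomial in $|z|$. The functions $g,G,B$ are Hölder in $\theta$, with exponent $\gamma\in(\frac12,1]$ and constants polynomial in $|z|$, and at $\theta^0$ they are continuous in $z$.

**(A3).** If $\theta_n\to\theta^0$ in probability along a controlled path, then for each $j$, $(Z_n,\dots,Z_{n+j})$ converges in law to a segment of the stationary chain with parameter $\theta^0$.

**(A4).** $f$ is continuous, $\theta^0$ is interior to $\Theta$, and $(\theta-\theta^0)'f(\theta)>0$ for $\theta\ne\theta^0$. Moreover $f(\theta)=M(\theta-\theta^0)+o(|\theta-\theta^0|)$, with $M$ symmetric positive definite.

**(A5).** $a_n=a(n+1)^{-\nu}$, with $a>0$ and $0<\nu\le1$. Put $\alpha=0$ if $\nu<1$ and $\alpha=1/a$ if $\nu=1$. The matrix $2M-\alpha I$ is positive definite.

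Condition (A1) expresses uniform stability and makes (R) admissible. Conditions (A1)–(A3) are verified for the queue in Lemma 3.1. Conditions (A4) and (A5) are the usual ones in stochastic approximation.

### 2.2 Limiting Behavior of the Running Cost

Let $\mathsf E^0$ refer to the stationary chain with parameter $\theta^0$. Functions written without a parameter are evaluated at $\theta^0$. Define
$$\Lambda=\mathsf E^0\big[(gg'+gG'+Gg')(Z_0)\big],\qquad b_j=\mathsf E^0\big[g(Z_0)'B(Z_j)\big].$$
Thus $\Lambda$ is the asymptotic covariance of the IPA estimator per observation. Let $\Sigma$ solve $M\Sigma+\Sigma M-\alpha\Sigma=\Lambda$, and put
$$\kappa_R=\tfrac12\operatorname{tr}(M\Sigma)=\tfrac14\big(\operatorname{tr}\Lambda+\alpha\operatorname{tr}\Sigma\big),\qquad \kappa_L=\kappa_R-\frac1L\sum_{j=0}^{L-1}b_j.\tag{2.3}$$
Finally, let $\delta_n=\theta_n-\theta^0$ and $A_n=\sum_{i<n}a_i$.

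**Theorem 2.1** *Suppose that (A1)–(A5) hold. For every admissible rule, $\mathsf E[\delta_n\delta_n']/a_n\to\Sigma$, and*
$$R_n=\kappa_RA_n-\sum_{i=1}^{n-1}a_i\Phi_i+o(A_n),\qquad \Phi_i=\mathsf E\Big[1\{\ell(i)=i\}\,B(Z_i)'\!\!\sum_{j=\ell(i-1)+1}^{i}\!\!g_j\Big].\tag{2.4}$$
*In particular, $R_n/A_n\to\kappa_R$ in case (R), and $R_n/A_n\to\kappa_L$ in case (F). Also $\kappa_L\to\kappa_R$ as $L\to\infty$.*

We first show that the accuracy of the iterates does not depend on the rule.

**Lemma 2.1** *Under the conditions of Theorem 2.1, $\delta_n=O_*(a_n^{1/2})$ and $\mathsf E[\delta_n\delta_n']/a_n\to\Sigma$. The displacement caused by $\Pi$ at time $n$ is $O_*(a_n^2)$.*

*Proof.* (i). Admissibility gives $a_{\ell(n)}=a_n+O_*(a_n^2)$. It also gives
$$\sum_{i=\ell(n)+1}^n|g_i|=\sum_{j=0}^{n-1}|g_{n-j}|\,1\{n-\ell(n)>j\}=O_*(1),$$
by the Minkowski and Schwarz inequalities. Hence $\theta_{n+1}-\theta_n=O_*(a_n)$. Set
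$$x_n=\delta_n-a_{\ell(n)}\sum_{i=\ell(n)+1}^ng_i-a_nG_{\theta_n}(Z_n)=\delta_n+O_*(a_n).$$
By (2.2), $e_{n+1}=g_{n+1}-f(\theta_n)+G_{\theta_n}(Z_{n+1})-G_{\theta_n}(Z_n)$ is a martingale difference, and it is $O_*(1)$. By (2.1) and the Hölder condition on $G$,
$$x_{n+1}=x_n-a_nf(\theta_n)-a_ne_{n+1}+r_{n+1}+q_{n+1},\qquad r_{n+1}=O_*(a_n^{1+\gamma}),\tag{2.5}$$
where $q_{n+1}=O_*(a_n)$ is the displacement caused by $\Pi$.

Let $\Theta$ contain the ball of radius $r_0$ about $\theta^0$. If $q_{n+1}\ne0$, then $n+1$ is an epoch, and $q_{n+1}'(\theta-\theta_{n+1})\ge0$ for all $\theta\in\Theta$. Therefore $q_{n+1}'\delta_{n+1}\le-r_0|q_{n+1}|$, and in particular $|\delta_{n+1}|\ge r_0$.

It follows that $q_{n+1}'x_{n+1}\le0$ unless $a_{n+1}|G_{\theta_{n+1}}(Z_{n+1})|>r_0$. The probability of this exception decays faster than any power of $n$, so on it we may absorb $q_{n+1}$ into $r_{n+1}$. We then always have $|x_{n+1}|\le|x_{n+1}-q_{n+1}|$.

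(ii). By (A4), there is $c_0>0$ with $\delta_n'f(\theta_n)\ge c_0|\delta_n|^2$, and $|f(\theta_n)|\le C|\delta_n|$. Here and below $C$ is a generic constant. Fix an integer $p\ge1$ and let $s_n=\mathsf E|x_n|^{2p}$.

Expand $|x_{n+1}-q_{n+1}|^{2p}$ about $x_n$ to second order. The term linear in $e_{n+1}$ has mean zero. Apart from the drift $-2pc_0a_n|x_n|^{2p}$, the remaining terms are bounded by
$$O_*(a_n^{3/2})|x_n|^{2p-1}+O_*(a_n^2)|x_n|^{2p-2}+O_*(a_n^{2p}).$$
By Young's inequality, for every $\lambda<2pc_0$,
$$s_{n+1}\le(1-\lambda a_n)s_n+Ca_n^{p+1}.\tag{2.6}$$
By Chung's lemma [7], (2.6) implies $s_n=O(a_n^p)$ if $\lambda>p\alpha$, and $s_n=O(n^{-\lambda a})$ if $\nu=1$ and $\lambda a<p$.

Take $\lambda$ to be a small fixed multiple of $p$, with $p$ arbitrarily large. We find that $\mathsf P(|\delta_n|>r)$ decays faster than any power of $n$, for each $r>0$. Hence $q_n=O_*(a_n^2)$.

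For the same reason, (2.6) remains true when $c_0$ is replaced by any $c_1$ below the smallest eigenvalue of $M$, since $\delta_n'f(\theta_n)\ge c_1|\delta_n|^2$ when $\delta_n$ is small. By (A5) we can take $2c_1>\alpha$. This gives $s_n=O(a_n^p)$ for all $p$.

(iii). Equation (2.5) now says that $x_{n+1}=(I-a_nM)x_n-a_ne_{n+1}$, up to an error that is $o(a_n^{3/2})$ in $L^2$. Conditions (A1)–(A3) give $\mathsf E[e_ne_n']\to\Lambda$. So $\Sigma_n=\mathsf E[x_nx_n']$ satisfies
$$\Sigma_{n+1}=\Sigma_n-a_n(M\Sigma_n+\Sigma_nM)+a_n^2\Lambda+o(a_n^2).$$
We have $a_n/a_{n+1}=1+(\alpha+o(1))a_n$. Solving entry by entry in an eigenbasis of $M$ yields $\Sigma_n/a_n\to\Sigma$. □

**Proof of Theorem 2.1:** By (2.2), $\mathsf E[c_{i+1}]=\mathsf E[J(\theta_i)+V_{\theta_i}(Z_i)-V_{\theta_i}(Z_{i+1})]$. Summation by parts gives
$$R_n=\sum_{i<n}\mathsf E\big[J(\theta_i)-J(\theta^0)\big]+\sum_{i=1}^{n-1}\mathsf E\big[V_{\theta_i}(Z_i)-V_{\theta_{i-1}}(Z_i)\big]+O(1).$$
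By (A4) and Lemma 2.1, the $i$th term of the first sum is $a_i(\kappa_R+o(1))$. By (A2) and Lemma 2.1, the $i$th term of the second is
$$\mathsf E\big[B(Z_i)'(\theta_i-\theta_{i-1})\big]+o(a_i)=-a_i\Phi_i+o(a_i).$$
This proves (2.4).

In case (R), $\Phi_i=0$, because $B(o)=0$. In case (F), $\Phi_i=0$ unless $L$ divides $i$, and $\Phi_{kL}\to\sum_{j<L}b_j$ by (A1)–(A3). Finally, the ergodic theorem gives $L^{-1}\sum_{j<L}b_j\to(\mathsf E^0g)'\,\mathsf E^0B=0$. □

**Remark 2.1** Nothing like (1.2) holds at this level of generality. Let $Z_n$ be a symmetric chain on $\{-1,1\}$ with lag-one correlation $r$, unaffected by $\theta$. Take $c=(\theta-z)^2/2$ and $g=\theta-z$. Then $\Lambda=(1+r)/(1-r)$ and $b_0=r/(1-r)$. For $\nu<1$ we get $\kappa_1/\kappa_R=(1-3r)/(1+r)$, which ranges over $(-1,\infty)$. The negative values are an instance of the effect described in [13].

## 3 Dependence on $L$ for the GI/G/1 Queue

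Let $X_n(\theta)=X(\theta,\omega_n)$ be a service time minus an interarrival time, where the $\omega_n$ are i.i.d. Put $\xi_n(\theta)=\nabla X_n(\theta)$. The state $Z_n=(W_n,D_n)$ consists of the waiting time and its IPA derivative:
$$W_{n+1}=\big(W_n+X_{n+1}(\theta_n)\big)^+,\qquad D_{n+1}=\big(D_n+\xi_{n+1}(\theta_n)\big)1\{W_{n+1}>0\}.$$
The state space is $(0,\infty)\times\mathbb R^l$, together with $o=(0,0)$ as an isolated point. We take $c=w+K(\theta)$ and $g=d+\nabla K(\theta)$, where $K$ is a $C^2$ cost of capacity. Write $X=X(\theta^0)$ and $\xi=\xi(\theta^0)$.

**(Q1).** $X(\theta)$ is $C^2$ in $\theta$, and $Y=\sup_\Theta(|X(\theta)|+|\nabla X(\theta)|+|\nabla^2X(\theta)|)$ has all moments finite. The variable $X^*=\sup_\Theta X(\theta)$ has negative mean. The law of $X(\theta)$ has a density bounded uniformly in $\theta$.

**(Q2).** $\mathsf P(X>0)>0$ and $\mathsf P(\xi\ne0)>0$. Each coordinate of $\xi$ is either a.s. nonnegative or a.s. nonpositive.

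The sign condition holds, for example, when $\theta$ consists of the arrival rate and the service rate.

**Theorem 3.1** *Under (Q1), (A4), and (A5), the conclusions of Theorem 2.1 hold for the queue. If (Q2) also holds, then $b_0>b_1>\cdots>0$. Consequently $\kappa_1<\kappa_2<\cdots<\kappa_R$.*

The proof requires two lemmas. For fixed $\theta$, let $S_n$ and $\Xi_n$ be the partial sums of the $X_i(\theta)$ and the $\xi_i(\theta)$. Let $I_n=\min_{0\le k\le n}S_k$, and let $\underline\Xi_n$ be the value of $\Xi$ at the time of this minimum. For real $w$, put
$$U_\theta(w)=\sum_{i\ge0}\mathsf P(w+I_i>0).$$

**Lemma 3.1** *Condition (Q1) implies (A1)–(A3), with $\gamma=3/4$ and*
$$V_\theta(w)=\sum_{i\ge1}\mathsf E(w+I_i)^+,\qquad B_\theta(w)=\sum_{i\ge1}\mathsf E[\underline\Xi_i;\,w+I_i>0],\qquad G_\theta(w,d)=d\,(U_\theta(w)-1)+B_\theta(w).$$

*Proof.* (i). Let $S_n^*$ be the partial sums of the $X_i^*$. The usual moment bound for i.i.d. sums gives, for every $p$ and all $w\ge0$,
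$$\mathsf P(w+S^*_i>0)\le C_p(1+w)^p\,i^{-p}.\tag{3.1}$$
Suppose a controlled path last visited $o$ at time $n-k$, with $k\ge1$. Then the last $k$ of the $X_i^*$ have a positive sum, and $W_n+|D_n|$ is at most the sum of the last $k$ of the $Y_i$. With (3.1), this proves (A1).

(ii). For fixed $\theta$, time reversal shows that the stationary state $(W,D)$ is distributed as $(S,\Xi)$ at the time of the overall maximum of $S$. Dominated convergence then gives $\nabla\mathsf EW=\mathsf ED$.

Two chains with the same inputs, started from $(w,d)$ and from $o$, differ at time $i$ by
$$(w+I_i,\ d+\underline\Xi_i)\,1\{w+I_i>0\}.$$
Thus the stated $V_\theta$ and $G_\theta$ are the limits of the differences of the expected $N$-step sums of $c$ and $g$. Conditioning on the first step and letting $N\to\infty$ gives (2.2).

The $i$th terms of all the series involve only the event $\{w+S_i^*>0\}$. So (3.1) gives polynomial bounds, continuity in $w>0$, and, by termwise differentiation, $\nabla_\theta V_\theta=B_\theta$.

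(iii). Let $\theta$ move by a distance $h\le1$. The indicator of $\{w+I_i>0\}$ and the time of the minimum are unchanged, unless one of the $O(i^2)$ variables $w+S_k$ or $S_k-S_j$, with $0\le j<k\le i$, changes sign.

Each of these variables has a bounded density and moves by at most $h(Y_1+\dots+Y_i)$. It therefore changes sign with probability at most
$$Ch^{7/8}+\mathsf P(Y_1+\dots+Y_i>h^{-1/8})\le Ci^7h^{7/8}.$$
If no sign changes, $\underline\Xi_i$ moves by at most $h(Y_1+\dots+Y_i)$. By Hölder's inequality with exponents $7/6$, $14$, $14$, the $i$th terms of $U_\theta$ and $B_\theta$ move by at most $Ci^9h^{3/4}\,\mathsf P(w+S_i^*>0)^{1/14}$. Summing with (3.1) completes the proof of (A2).

(iv). For (A3), run the $\theta^0$-chain from $o$ on the same inputs. Both chains are at $o$ whenever the queue driven by $X^*$ is empty. For large $k$, this happens in $[n-k,n]$ with probability close to one, uniformly in $n$.

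On $[n-k,n+j]$, the partial sums of the two input sequences, and of their gradients, differ by $o(1)$ in probability. The sums of the $X_i(\theta^0)$ have no atom at zero. Hence, after a common visit to $o$, the two chains visit $o$ at the same times with probability tending to one, and their distance tends to zero in probability. □

From now on $\theta=\theta^0$. Both $\operatorname{tr}\Lambda$ and $b_j$ are sums over the coordinates of $\xi$, and each summand is unchanged when its coordinate changes sign. Under (Q2) it therefore suffices to treat a scalar $\xi\ge0$ that is not a.s. zero. Since $f(\theta^0)=0$, we have $g=d-m$, where $m=\mathsf ED$.

Define measures on the real line, and a function $H$, by
$$\mu_k(\cdot)=\sum_{n\ge1}\mathsf E[\xi_1^k;\,S_n\in\cdot\,]\quad(k=0,1,2),\qquad H(x)=1\{x>0\}+\mu_0(-x,\infty).$$
These measures are absolutely continuous, and finite on every half-line $(x,\infty)$.

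**Lemma 3.2** *For measurable $\varphi\ge0$,*
$$\mathsf E[D\varphi(W)]=\int_{x>0}\mathsf E\varphi(W+x)\,\mu_1(dx),\tag{3.2}$$
$$\mathsf E[D^2\varphi(W)]=\iint_{x,y>0}\mathsf E\varphi(W+x+y)\,\mu_1(dx)\mu_1(dy)+\int_{x>0}\mathsf E\varphi(W+x)\,(\mu_2+\mu_1*\mu_1)(dx).\tag{3.3}$$
*In particular $m=\mu_1(0,\infty)$. Furthermore,*
$$B(w)=\int_{y<0}U(w+y)\,\mu_1(dy),\qquad \mathsf EU(W+x)=H(x).\tag{3.4}$$

*Proof.* We use the Wiener-Hopf factorization in the following form. Let $T$ be independent of the walk, with $\mathsf P(T=n)=(1-q)q^n$.

- The values of $(S,\Xi)$ at the maximum and at the minimum of $S_0,\dots,S_T$ are distributed as the sums of the points of Poisson processes with intensities $\sum_{n\ge1}q^nn^{-1}\mathsf P\big((S_n,\Xi_n)\in\cdot\,,\ \pm S_n>0\big)$.
- $S_T$ is distributed as the sum of independent copies of the maximum and the minimum.

See [8, Chapters XII and XVIII], and [15] for vector-valued versions. The cyclic shift proof carries the coordinate $\Xi$ along, because permuting the steps does not change $\Xi_n$. Letting $q\uparrow1$, the statement for the maximum applies to $(W,D)$ with $q=1$.

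By exchangeability,
$$\sum_nn^{-1}\mathsf E[\Xi_n;S_n\in\cdot\,]=\mu_1,\qquad\sum_nn^{-1}\mathsf E[\Xi_n^2;S_n\in\cdot\,]=\mu_2+\mu_1*\mu_1.$$
So (3.2) and (3.3) are the Mecke equations of first and second order [11, Chapter 4].

The first-order equation, applied to the minimum, gives
$$\sum_iq^i\,\mathsf E[\underline\Xi_i;w+I_i>0]=\int_{y<0}\sum_iq^i\,\mathsf P(w+y+I_i>0)\ \sum_nq^n\,\mathsf E[\xi_1;S_n\in dy].$$
If $W^{(q)}$ is an independent copy of the maximum, the decomposition of $S_T$ gives
$$\sum_nq^n\,\mathsf P(x+S_n>0)=\sum_iq^i\,\mathsf P(x+W^{(q)}+I_i>0).$$
Monotone convergence as $q\uparrow1$ yields (3.4). □

**Proof of Theorem 3.1:** The first assertion follows from Lemma 3.1. For the second, let $P$ be the transition kernel of $W_n$, and let $\psi(w)=\mathsf E[\xi\,U(w+X)]$. The equation (2.2) for $G$, at $d=0$, reads $B-PB=\psi-m$. By (3.2),
$$b_j-b_{j+1}=\operatorname{Cov}\big(D,P^j\psi(W)\big)=\int_{x>0}\mathsf E\big[P^j\psi(W+x)-P^j\psi(W)\big]\,\mu_1(dx).$$
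The function $\psi$ is nondecreasing and tends to infinity. So does $P^j\psi$, by the monotonicity of Lindley's recursion. By (Q2), $\mu_1$ charges every half-line $(x,\infty)$. Hence $b_j>b_{j+1}$.

The Cesàro means of the $b_j$ tend to zero, so all the $b_j$ are positive. The ordering of the $\kappa_L$ follows from (2.3). □

## 4 The Factor Three Between Case (R) and Case (F)

One more condition is needed.

**(Q3).** $\omega=(u,v)$, where $u$ is real and independent of $v$, and $X=s(u)-\tau(v)$ with $s$ nondecreasing. Each coordinate of $\xi$ is a function of $u$ alone, and its absolute value is nondecreasing in $u$.

This covers service times $\theta u$, $u/\theta$, and $\theta+u$, with arbitrary laws for $u\ge0$ and for the interarrival time.

**Theorem 4.1** *Suppose that (Q1)–(Q3), (A4), and (A5) hold. Then $\operatorname{tr}\Lambda>6b_0$, and $\kappa_L>\kappa_R/3$ for all $L\ge1$. For $\nu<1$, the infimum of $\kappa_1/\kappa_R$ over all such queues is $1/3$.*

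We shall write $\Lambda-6b_0$ as a sum of nonnegative terms. For $(x,y,z)\in\mathbb R^3$, put $t=x+y+z$. For a condition $\mathcal C$ on $(x,y,z)$, let
$$\langle\mathcal C\rangle=(\mu_1\otimes\mu_1\otimes\mu_0)\{\mathcal C\text{ holds and }t>0\}.$$
The bracket is symmetric in $x$ and $y$, and hyperplanes are null for it. Let $Q_1$ and $Q_2$ be the masses of $\{(x,y):x>0,\ x+y>0\}$ under $\mu_1\otimes\mu_1$ and $\mu_2\otimes\mu_0$, respectively. All these quantities are finite by (3.1).

**Lemma 4.1** *Under (Q1) and (Q2), for scalar $\xi\ge0$,*
$$b_0=\langle x>t,\ y<0\rangle+Q_1-m^2,\tag{4.1}$$
$$\Lambda=2\langle x>t\rangle+2\langle z<t\rangle+2Q_2+4Q_1-3m^2+\mu_2(0,\infty).\tag{4.2}$$
*Consequently, with $\Delta=\langle x>t,\ y>t\rangle-\langle x>t,\ z>t\rangle$,*
$$\Lambda-6b_0=\mu_2(0,\infty)+3m^2+2\langle\max(x,y,z)<t\rangle+6\langle x>t,\ 0<y<t\rangle+4\Delta+2(Q_2-Q_1).\tag{4.3}$$

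*Proof.* For $x>0$, let
$$F(x,y)=H(x+y)-H(y)=1\{y\le0<x+y\}+\mu_0\{z:\ 0<t\le x\}.$$
By (3.2) and (3.4),
$$b_0=\operatorname{Cov}(D,B(W))=\iint_{x>0,\,y<0}F\,d\mu_1d\mu_1,$$
which is (4.1).

The formula for $G$ in Lemma 3.1 gives
$$\Lambda=2\,\mathsf E[(D-m)D\,U(W)]-\operatorname{Var}D+2b_0.$$
Since $(\mu_1*\mu_1)(0,\infty)=2Q_1-m^2$, equation (3.3) gives $\operatorname{Var}D=\mu_2(0,\infty)+2Q_1-m^2$. By Lemma 3.2,
$$\begin{aligned}\mathsf E[(D-m)D\,U(W)]&=\iint_{x,y>0}F\,d\mu_1d\mu_1+\int_{x>0}H\,d(\mu_2+\mu_1*\mu_1)\\&=\langle x>t,\ y>0\rangle+\operatorname{Var}D+Q_2+\langle z<t\rangle .\end{aligned}$$
Substitution yields (4.2).

If $x$ and $y$ both exceed $t>0$, then $z<t$. Inclusion-exclusion and the symmetry in $x,y$ therefore give
$$\langle z<t\rangle=\langle\max(x,y,z)<t\rangle+2\langle x>t,\ z<t\rangle-\langle x>t,\ y>t\rangle.$$
Also $\langle x>t,\ z<t\rangle=\langle x>t,\ y<t\rangle+\Delta$. Hence
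$$\langle x>t\rangle+\langle z<t\rangle=\langle\max(x,y,z)<t\rangle+3\langle x>t,\ y<t\rangle+2\Delta.$$
Together with (4.1) and (4.2), this is (4.3). □

**Lemma 4.2** *If (Q3) also holds, then $\Delta\ge0$ and $Q_2\ge Q_1$.*

*Proof.* Let $\varphi(y,z)$ be an indicator function such that $\varphi(y+r,z-r)$ is nondecreasing in $r$. Take independent walks $S_j$ and $\hat S_k$, with $j,k\ge1$. Denote their first service inputs by $u,\hat u$, and the corresponding derivatives by $\xi,\hat\xi$.

Exchanging $u$ and $\hat u$ preserves the joint law and the sum $S_j+\hat S_k$. Write $\varphi$ and $\tilde\varphi$ for the value of $\varphi(S_j,\hat S_k)$ before and after the exchange. If $u\ge\hat u$, then $\xi\ge\hat\xi\ge0$ and $\varphi\ge\tilde\varphi$. If $u\le\hat u$, both comparisons are reversed. So, for $i=0,1$,
$$\mathsf E\big[\xi^i(\xi-\hat\xi)\varphi\big]=\tfrac12\,\mathsf E\big[(\xi-\hat\xi)(\xi^i\varphi-\hat\xi^{\,i}\tilde\varphi)\big]\ge0.$$
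Summing over $j$ and $k$,
$$(\mu_{i+1}\otimes\mu_0)(\varphi)\ge(\mu_i\otimes\mu_1)(\varphi).$$

With $i=1$ and $\varphi=1\{y>0,\ y+z>0\}$, this says $Q_2\ge Q_1$.

Next fix $x$, take $i=0$ and $\varphi=1\{x>t>0,\ y>t\}$, and integrate against $\mu_1(dx)$. The left side becomes $\langle x>t,\ y>t\rangle$. The right side becomes $\langle x>t,\ z>t\rangle$, after interchanging the names of $y$ and $z$. □

**Proof of Theorem 4.1:** (i). By (4.3) and Lemma 4.2, $\Lambda-6b_0\ge3m^2>0$ for each nonzero coordinate of $\xi$. Sum over the coordinates. By (2.3),
$$b_0<\tfrac16\operatorname{tr}\Lambda\le\tfrac23\kappa_R.$$
Theorem 3.1 now gives $\kappa_L\ge\kappa_1=\kappa_R-b_0>\kappa_R/3$.

(ii). For sharpness, let the interarrival times be exponential with mean 4. Let the service times be $\theta+\min(u,N)$, where $\mathsf P(u>x)=x^{-4}$ for $x\ge1$. Take
$$\Theta=[\tfrac12,\tfrac32],\qquad K(\theta)=-m\theta+\tfrac12(\theta-1)^2,\tag{4.4}$$
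with $m$ computed at $\theta^0=1$. The mean waiting time is convex in $\theta$, and it is smooth by the Pollaczek-Khinchine formula. So (A4) and (Q1)–(Q3) hold.

Here $\xi\equiv1$, so $\mu_0=\mu_1=\mu_2$, $\Delta=0$, and $Q_1=Q_2$. Put $p_n=\mathsf P(S_n>0)$. By symmetry, $\langle x>t\rangle+\langle z<t\rangle$ is the total mass of $\{t>0\}$, namely $\sum_n\binom{n-1}2p_n$. Also $2Q_1-m^2=\sum_n(n-1)p_n$. Thus (4.2) becomes
$$\Lambda=\sum_nn^2p_n,\qquad\text{with }\ m=\sum_np_n.\tag{4.5}$$

In each of the two brackets displayed in (4.3), some coordinate is positive and the other two have a positive sum. So each bracket is at most $3m\sum_nnp_n$.

Let $N\to\infty$. Each $p_n$ increases to its value for the untruncated law. For that law $\mathsf E|X|^3<\infty$, which implies $\sum_nnp_n<\infty$ by the Baum-Katz theorem [2]. Hence $\Lambda-6b_0$ stays bounded.

On the other hand, consider the events that one of the $n$ variables $u_i$ exceeds $4n$ while the other $n-1$ steps sum to more than $-2n$. The law of large numbers and Bonferroni's inequality show that the untruncated $p_n$ are at least a positive multiple of $n^{-3}$ for large $n$. Thus $\Lambda\to\infty$ by (4.5). For $\nu<1$, it follows that $\kappa_1/\kappa_R=1-4b_0/\Lambda\to1/3$. □

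In heavy traffic the ratio does not depend on the input distributions.

**Theorem 4.2** *Let $\nu<1$. Consider a sequence of queues satisfying (Q1), (Q2), and (A4), with scalar $\xi\ge0$. Suppose that $\mathsf EX=-\varepsilon\uparrow0$, $\operatorname{Var}X\to\sigma^2>0$, $\mathsf E\xi\to\bar\xi>0$, and each moment of $X$ and of $\xi$ stays bounded. Then*
$$\kappa_R\sim\tfrac58\,\bar\xi^2(\sigma/\varepsilon)^6,\qquad\kappa_1\sim\tfrac38\,\bar\xi^2(\sigma/\varepsilon)^6 .$$

*Proof.* A sixteenth-moment bound gives $\mathsf P(S_n>0)\le C\min\{1,(n\varepsilon^2)^{-8}\}$. Write each quantity in (4.1) and (4.2) as a sum over the lengths of one, two, or three independent walks. By the Schwarz inequality, a term of total length $n$ is at most $C\min\{1,(n\varepsilon^2)^{-4}\}$. Thus everything except the brackets is $O(\varepsilon^{-4})$.

In the brackets, measure length in units of $\sigma^2/\varepsilon^2$ and position in units of $\sigma^2/\varepsilon$. A walk of scaled length $r$ converges in law to $N(-r,r)$, and it becomes independent of its first step. The regions of integration are cones.

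By dominated convergence, a bracket divided by $\bar\xi^2(\sigma/\varepsilon)^6$ therefore tends to the mass of the same region under the product of three copies of $\int_0^\infty N(-r,r)\,dr$. This measure has density $\min\{1,e^{-2x}\}$.

The product is symmetric. With $\zeta$ standard normal, the limit for $\Lambda$ is twice the mass of $\{t>0\}$:
$$\int_0^\infty r^2\,\mathsf P(\zeta>\sqrt r)\,dr=\tfrac13\mathsf E(\zeta^+)^6=\tfrac52 .$$
The limit for $b_0$ is
$$\int_{y<0}\int_{z<-y}\min\{1,e^{-2z}\}\cdot\tfrac12e^{2(y+z)}\,dz\,dy=\tfrac18+\tfrac18=\tfrac14 .$$
Since $\kappa_R=\Lambda/4$ and $\kappa_1=\Lambda/4-b_0$, the theorem follows. □

**Remark 4.1** Lemma 4.1 also gives exact values. Take the M/M/1 queue with arrival rate 1 and service time $\theta u$, where $\mathsf Eu=1/2$ and $\theta^0=1$. The densities of $\mu_0,\mu_1,\mu_2$ are $2,1,1$ for $x<0$. For $x>0$ they are $2e^{-x}$, $2e^{-x}-e^{-2x}$, and $4e^{-x}-(2x+3)e^{-2x}$. One finds $b_0=9$ and $\Lambda=457/4$. So for $\nu<1$, $\kappa_1/\kappa_R=313/457\approx0.68$.

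## 5 Choice of the Gain and of the Update Times

For scalar $\theta$ and $\nu=1$, the gain $a=1/M$ minimizes the limiting variance of the iterates. In case (F) it does not minimize the running cost.

**Corollary 5.1** *Let $l=1$ and $\nu=1$, and suppose that (Q1)–(Q3) and (A4) hold. Put $k=\Lambda/4$ and $k_L=k-L^{-1}\sum_{j<L}b_j$. In case (F), the minimum of $\lim R_n/\log n$ over $a>1/(2M)$ is*
$$\frac{(\sqrt k+\sqrt{k_L})^2}{2M},\qquad\text{attained at}\quad a=\frac{1+\sqrt{k/k_L}}{2M}\in\Big(\frac1M,\ \frac{1+\sqrt3}{2M}\Big).$$
*In case (R), the minimum is $\Lambda/(2M)$, attained at $a=1/M$.*

*Proof.* Put $r=2aM-1$. By Theorem 2.1,
$$R_n/\log n\to(k/r+k_Lr+k+k_L)/(2M),$$
with $k_L$ replaced by $k$ in case (R). Theorems 3.1 and 4.1 give $k/3<k_L<k$. Minimize over $r>0$. □

The lower bound of Theorem 4.1 does not extend to all admissible rules. A different timing of the same updates can make the running cost negative, although by Theorem 2.1 the limiting covariance of the iterates is unchanged.

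**Theorem 5.1** *Let $\nu<1$. There are a queue satisfying (Q1)–(Q3) and (A4), and an update rule with bounded gaps between epochs, for which $R_n/A_n$ has a negative limit.*

*Proof.* Let the service time be $\theta+7.5u$, where $u$ is Bernoulli with a small mean $\lambda$, and $1/\lambda$ is an integer. Call a job *long* if $u=1$. Let the interarrival time have a continuous density supported on $[2,2.01]$. Take $\Theta$ and $K$ as in (4.4).

Since $X$ is bounded above, (3.1) allows termwise differentiation of $\sum_n\mathsf P(S_n(\theta)>0)$ in $\theta$. Together with convexity, this gives (A4).

We update at time $i$ if $u_i=1$, or if none of the last $1/\lambda$ jobs was long. The gaps are at most $1/\lambda$. Since $u_i=1$ exactly when $W_i>W_{i-1}$, conditions (A1)–(A3) show that $\Phi_i$ in (2.4) tends to its stationary value $\Phi$. Hence $R_n/A_n\to\Lambda/4-\Phi$. We evaluate both terms as $\lambda\to0$.

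An isolated long job makes exactly seven customers wait, with $D=1,\dots,7$. We have $p_n\sim n\lambda$ for $n\le7$. Since $S_n>0$ requires more than $n/7.5$ long jobs, $\sum_{n\ge8}n^2p_n=O(\lambda^2)$. By (4.5), $m\sim28\lambda$ and $\Lambda/4\sim196\lambda$.

At an epoch with $u_i=0$, a positive wait requires a busy period of more than $1/\lambda$ steps. The probability of this is exponentially small in $1/\lambda$, so such epochs contribute $o(\lambda)$ to $\Phi$.

Now condition on $u_i=1$, and let the preceding long job be at time $i-k$. Then $\lambda k$ converges in law to a unit exponential variable $\eta$. With probability tending to one, both long jobs are isolated. In that case $B(W_i)\to1+\dots+6=21$. The sum in (2.4) equals $28-km$ if $k\le1/\lambda$, and $1-m$ otherwise.

Both factors are bounded by a polynomial in $|Z_{i-k-1}|$, uniformly in small $\lambda$. This state has the stationary law, whose moments stay bounded, so we may pass to the limit:
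$$\Phi/\lambda\to21\big(28\,\mathsf E(1-\eta)^++\mathsf P(\eta>1)\big)=609/e>224>196.$$
The limit of $R_n/A_n$ is therefore negative for small $\lambda$. □

Some limitations should be noted. We have assumed a regeneration state and moments of all orders, which is more restrictive than the one-dependent setting of [16]. The ordering and the factor three are proved only for the single-server queue with linear waiting cost. The factor three uses (Q3), so it is not asserted when $\theta$ controls the arrivals. Finally, the results are asymptotic in $n$ for a fixed system with an interior optimizer, and Theorem 4.2 lets $n\to\infty$ before the load tends to one.
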